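\documentclass[authoryear]{elsarticle}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{remark}{Remark}
\newcommand{\BS}{\boldsymbol}
\newcommand{\trp}{{\sf T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eff}{eff}
\journal{}

\begin{document}

\begin{frontmatter}
\title{A scalar proof of local $\Phi_k$-optimality \\ for generalized linear models without intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Idais (2019) gave a necessary and sufficient condition for a saturated design on the coordinate axes to be locally $\Phi_k$-optimal in a generalized linear model without intercept. His proof rests on the General Equivalence Theorem. Here a short self-contained proof is given for all $0\le k<\infty$. The relative efficiency of any competing design is a power mean of one random variable, and the condition bounds the arithmetic mean of that variable. Both directions then follow from Taylor's formula in one real variable. For the E-criterion ($k=\infty$) the condition is shown to be sufficient but not necessary, and the exact condition is given.
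\end{abstract}
\end{frontmatter}

\section{Introduction}

In the generalized linear model (GLM) of \citet{NW} the information carried by an observation varies with the unknown parameters. Designs are therefore often optimized at a fixed guess of the parameters, following \citet{Ch}. Explicit locally D- and A-optimal designs for gamma models were found by \citet{GIS} and, without intercept, by \citet{IS}. \citet{Id} treated an arbitrary intensity function. His main result, Theorem 6.1, covers the whole family of Kiefer $\Phi_k$-criteria. It characterizes the optimality of a design with one point on each coordinate axis by an inequality which does not involve $k$.

That theorem is obtained by computing powers of the information matrix and inserting them into the General Equivalence Theorem (\citealp{KW}; \citealp{Ki}), which supplies both implications. We know of no other proof in the literature. The equivalence theorem is usually derived from two facts of matrix analysis, namely the concavity of $1/\Phi_k$ on positive definite matrices and the formula for its gradient; see \citet{Pr}, Section 2, and \citet{SRH}, Section 2. Another route uses subgradients and polar functions (\citealp{Pu}, Chapters 6 and 7). The closest direct argument is that of \citet{BP}, Theorem 1. They bound the D-criterion by the inequality of arithmetic and geometric means and the A-criterion by the Schwarz inequality, which yields sufficiency for $k=0$ and $k=1$.

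Our proof gives both directions for every finite $k$. It uses no equivalence theorem, no convexity or differentiation of a matrix function, and no prior optimization of the weights. The only matrix theorem needed is that a symmetric matrix has an orthonormal basis of eigenvectors.

Two devices are borrowed. Weighting pairs of eigenvalues by squared inner products of eigenvectors is standard in quantum information. It occurs in the proof of Klein's inequality (see \citealp{Ca}), in the quasi-entropies of \citet{Pe} and in the distributions of \citet{NS}; for power-weighted versions see \citet{RG}. Moving a small mass to a point that violates the condition is the classical perturbation of design theory. The observation made here is that, with the weights of the axial design used as probabilities, the whole theorem reduces to three moments of one random variable.

Section \ref{sec2} fixes the notation and Section \ref{sec3} computes the three moments. In Section \ref{sec4} we prove the theorem and then settle the limiting case of E-optimality. Section \ref{sec5} shows that the same argument gives the results of \citet{Id} for any number of factors with intercept.

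\section{Preliminary}\label{sec2}

\subsection{Model specification}

Let $\mathcal X\subseteq\mathbb R^\nu$ be the experimental region and let $\BS f^\trp(\BS x)\BS\beta$ be the linear predictor, with $\BS\beta\in\mathbb R^p$. The parameter point $\BS\beta$ is fixed and is dropped from the notation, so all optimality statements are local at $\BS\beta$. An observation at $\BS x$ has information matrix $u(\BS x)\BS f(\BS x)\BS f^\trp(\BS x)$, where $u(\BS x)>0$ is the intensity. No regularity of $u$ or $\mathcal X$ is assumed. Until Section \ref{sec5} the model is of first order without intercept, that is, $\BS f(\BS x)=\BS x$ and $p=\nu$.

\subsection{Optimal designs}

A design $\xi$ is a finitely supported probability measure on $\mathcal X$. Its information matrix is
\[
\BS M(\xi)=\int u(\BS x)\BS f(\BS x)\BS f^\trp(\BS x)\,\xi(\mathrm d\BS x).
\]
We call $\xi$ nonsingular if the eigenvalues $\lambda_1,\dots,\lambda_p$ of $\BS M(\xi)$ are positive. In that case
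\[
\Phi_k(\xi)=\Big(\frac1p\sum_j\lambda_j^{-k}\Big)^{1/k}\quad(0<k<\infty),\qquad
\Phi_0(\xi)=\prod_j\lambda_j^{-1/p},\qquad
\Phi_\infty(\xi)=\max_j\lambda_j^{-1}.
\]
A design is $\Phi_k$-optimal if it minimizes $\Phi_k$ among the nonsingular designs. The values $k=0,1,\infty$ give D-, A- and E-optimality.

Let $\BS e_1,\dots,\BS e_\nu$ be the unit vectors. Suppose that $\BS x_i^*=a_i\BS e_i\in\mathcal X$ with $a_i>0$, and put $b_i=a_i^2u(\BS x_i^*)$ $(1\le i\le\nu)$. The \emph{axial design} $\xi^*$ gives $\BS x_i^*$ the weight
\begin{equation}
\omega_i^*=\frac{b_i^{-k/(k+1)}}{\sum_l b_l^{-k/(k+1)}},\label{weights}
\end{equation}
where $k/(k+1)$ is read as $1$ for $k=\infty$. Its information matrix is $\BS D=\diag(d_1,\dots,d_\nu)$ with $d_i=b_i\omega_i^*$. We write
\[
\eff(\xi)=\frac{\Phi_k(\xi^*)}{\Phi_k(\xi)},\qquad
\psi(\BS x)=u(\BS x)\sum_{i=1}^\nu\frac{x_i^2}{b_i}.
\]
Thus $\xi^*$ is optimal exactly when $\eff(\xi)\le1$ for every nonsingular $\xi$.

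\section{Determination of the relative efficiency}\label{sec3}

Fix $0\le k<\infty$. For $t>0$ put $g(t)=(1-t^{-k})/k$, or $g(t)=\log t$ if $k=0$.

Let $\xi$ be nonsingular, and let $\BS M=\BS M(\xi)$ have eigenvalues $\lambda_j$ with orthonormal eigenvectors $\BS v_j=(v_{1j},\dots,v_{\nu j})^\trp$. Every row and every column of $(v_{ij}^2)$ sums to one. Choose the pair $(i,j)$ with probability $\omega_i^*v_{ij}^2$ and set
\[
T=\lambda_j/d_i .
\]

\begin{lemma}\label{lem}
The random variable $T$ satisfies
\begin{align}
\E\,T&=\int\psi\,\mathrm d\xi,\label{m1}\\
\E\,(T-1)^2&=\sum_i\omega_i^*d_i^{-2}\,\|(\BS M-\BS D)\BS e_i\|^2,\label{m2}\\
\E\,g(T)&=g(\eff(\xi)).\label{m3}
\end{align}
\end{lemma}

\begin{proof}
The $i$th diagonal entry of $\BS M$ is $m_{ii}=\sum_jv_{ij}^2\lambda_j$. Hence $\E\,T=\sum_im_{ii}/b_i$, which is \eqref{m1}. Likewise $\sum_jv_{ij}^2(\lambda_j-d_i)^2=\|\BS M\BS e_i-d_i\BS e_i\|^2$ gives \eqref{m2}.

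By \eqref{weights}, the number $\omega_i^*d_i^k=(\omega_i^*)^{k+1}b_i^k$ does not depend on $i$. As the weights sum to one, it equals $1/\sum_ld_l^{-k}$. So for $k>0$,
\[
\E\,T^{-k}=\sum_{i,j}\omega_i^*d_i^k\,v_{ij}^2\,\lambda_j^{-k}
=\frac{\sum_j\lambda_j^{-k}}{\sum_ld_l^{-k}}=\eff(\xi)^{-k}.
\]
For $k=0$ the weights are equal, and $\E\log T=\frac1\nu\big(\sum_j\log\lambda_j-\sum_i\log d_i\big)=\log\eff(\xi)$.
\end{proof}

\section{Model without intercept}\label{sec4}

\begin{theorem}[\citealp{Id}, Theorem 6.1]\label{main}
Let $\BS f(\BS x)=\BS x$ and $0\le k<\infty$. The axial design $\xi^*$ is locally $\Phi_k$-optimal if and only if
\begin{equation}
\psi(\BS x)=u(\BS x)\sum_{i=1}^\nu\frac{x_i^2}{a_i^2u(\BS x_i^*)}\le1
\quad\text{for all }\BS x\in\mathcal X.\label{cond}
\end{equation}
\end{theorem}

\begin{proof}
The function $g$ is strictly increasing with $g(1)=0$. By Taylor's formula,
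\begin{equation}
g(t)=t-1-\tfrac{k+1}{2}\,s^{-k-2}(t-1)^2\quad\text{for some $s$ between $1$ and $t$}.\label{taylor}
\end{equation}

Suppose that \eqref{cond} holds. For every nonsingular $\xi$, Lemma \ref{lem} and \eqref{taylor} give
\[
g(\eff(\xi))=\E\,g(T)\le\E\,T-1=\int\psi\,\mathrm d\xi-1\le0 .
\]
Hence $\eff(\xi)\le1$.

Suppose instead that $\psi(\BS x)>1$ for some $\BS x\in\mathcal X$. Take $\xi=(1-\varepsilon)\xi^*+\varepsilon\delta_{\BS x}$, where $\delta_{\BS x}$ is the point mass at $\BS x$ and $0<\varepsilon\le\frac12$. Since $\psi(\BS x_i^*)=1$, we have $\E\,T-1=\varepsilon(\psi(\BS x)-1)$ by \eqref{m1}. Since $\BS M-\BS D$ is $\varepsilon$ times a fixed matrix, $\E(T-1)^2=O(\varepsilon^2)$ by \eqref{m2}. Since $\BS M-\frac12\BS D$ is nonnegative definite, $T\ge\min_id_i/(2\max_id_i)$, so the factor $s^{-k-2}$ in \eqref{taylor} at $t=T$ is bounded independently of $\varepsilon$. Therefore
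\[
g(\eff(\xi))=\E\,g(T)=\varepsilon\big(\psi(\BS x)-1\big)+O(\varepsilon^2).
\]
For small $\varepsilon$ this is positive, so $\eff(\xi)>1$ and $\xi^*$ is not optimal.
\end{proof}

\begin{remark}
The proof explains why $k$ is absent from \eqref{cond}. By \eqref{m3}, the efficiency is the power mean of $T$ of order $-k$. Every such mean is at most the arithmetic mean, and agrees with it to first order as the variance tends to zero.

Two further facts follow at once. First, \eqref{cond} is trivially true on the region $\{\BS x_1^*,\dots,\BS x_\nu^*\}$. Hence the weights \eqref{weights} are the best ones on this support, which is Lemma 3.2 of \citet{Id}. Second, $g(t)<t-1$ for $t\ne1$. So under \eqref{cond} every optimal design has $T=1$ with probability one, and by \eqref{m2} its information matrix is $\BS D$.
\end{remark}

\citet{Id} also applies his theorem to the E-criterion by letting $k\to\infty$. The next result shows what holds in that case. It is the classical characterization of E-optimality (\citealp{Pu}, Chapter 7) specialized to $\xi^*$, and we include the short standard argument.

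\begin{theorem}\label{thmE}
Let $\BS f(\BS x)=\BS x$ and $k=\infty$. The axial design $\xi^*$ is locally E-optimal if and only if there is a symmetric nonnegative definite matrix $\BS R=(r_{il})$ with unit diagonal such that
\begin{equation}
u(\BS x)\sum_{i,l}\frac{r_{il}\,x_ix_l}{\sqrt{b_ib_l}}\le1\quad\text{for all }\BS x\in\mathcal X.\label{condE}
\end{equation}
In particular \eqref{cond}, which is the case $\BS R=\BS I$, is sufficient.
\end{theorem}

\begin{proof}
Here $\BS D=d\BS I$ and $\omega_i^*=d/b_i$, where $d=1/\sum_lb_l^{-1}$. Put $n_{il}=r_{il}\sqrt{\omega_i^*\omega_l^*}$. The condition then asks for a nonnegative definite $\BS N=(n_{il})$ with $n_{ii}=\omega_i^*$ and $u(\BS x)\BS x^\trp\BS N\BS x\le d$ on $\mathcal X$. Such a matrix has trace one, so $\lambda_{\min}(\BS M(\xi))\le\tr(\BS N\BS M(\xi))\le d$ for all $\xi$. Hence $\xi^*$ is optimal.

Conversely, let $\xi^*$ be optimal. The convex set of information matrices is then disjoint from the open convex set of matrices $d\BS I+\BS A$ with $\BS A$ positive definite. A separating hyperplane gives a symmetric $\BS N\ne\BS0$ with
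\[
\tr(\BS N\BS M(\xi))\le d\tr\BS N+\tr(\BS N\BS A)
\]
for all $\xi$ and all such $\BS A$. Scaling $\BS A$ up shows that $\BS N$ is nonnegative definite, so we may assume $\tr\BS N=1$. Taking $\xi=\delta_{\BS x}$ and $\BS A\to\BS0$ gives $u(\BS x)\BS x^\trp\BS N\BS x\le d$. At $\BS x_i^*$ this says $n_{ii}\le\omega_i^*$. Both sides sum to one, so equality holds for every $i$.
\end{proof}

\begin{remark}
Condition \eqref{cond} is not necessary for $k=\infty$. Take the Poisson model on $\{0,1\}^2$ at $\BS\beta=\BS0$, so that $u\equiv1$, and let $a_1=a_2=1$. Then $\psi(1,1)=2$. With $r_{12}=-1$, however, \eqref{condE} reads $(x_1-x_2)^2\le1$, and so $\xi^*$ is E-optimal. Thus the equivalence in Theorem \ref{main} cannot be extended to $k=\infty$.
\end{remark}

\section{Model with intercept}\label{sec5}

Let $0\le k<\infty$, let $\BS f$ be arbitrary, and let $\xi^*$ now be any nonsingular design. An orthogonal transformation of $\BS f$ leaves $\Phi_k$ unchanged and makes $\BS M(\xi^*)=\diag(d_1,\dots,d_p)$. In the definition of $T$ and in \eqref{m2}, replace $\omega_i^*$ by $d_i^{-k}/\sum_ld_l^{-k}$. The same computations give Lemma \ref{lem} with
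\begin{equation}
\psi(\BS x)=\frac{u(\BS x)\BS f^\trp(\BS x)\BS M^{-k-1}(\xi^*)\BS f(\BS x)}{\tr\BS M^{-k}(\xi^*)}.\label{general}
\end{equation}
The proof of Theorem \ref{main} used $\psi(\BS x_i^*)=1$ only through $\int\psi\,\mathrm d\xi^*=1$, which still holds. So $\xi^*$ is $\Phi_k$-optimal if and only if $\psi\le1$ on $\mathcal X$. This is Kiefer's equivalence theorem, obtained as a by-product. Theorems 5.3 and 5.4 of \citet{Id} now follow by the substitution made there.

\begin{corollary}
Let $\BS f(\BS x)=(1,\BS x^\trp)^\trp$, and let $\mathcal X$ contain $\BS0,\BS e_1,\dots,\BS e_\nu$. Denote the values of $u^{-1/2}$ at these points by $q_0,q_1,\dots,q_\nu$, and put $x_0=1-\sum_{i=1}^\nu x_i$.

(i) The design with equal weights on these points is locally D-optimal if and only if
\[
\sum_{i=0}^\nu q_i^2x_i^2\le\frac1{u(\BS x)}\quad\text{for all }\BS x\in\mathcal X.
\]

(ii) The design on these points with weights proportional to $\sqrt{\nu+1}\,q_0,q_1,\dots,q_\nu$ is locally A-optimal if and only if
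\[
\sum_{i=0}^\nu q_i^2x_i^2-\frac{2q_0x_0}{\sqrt{\nu+1}}\sum_{i=1}^\nu q_ix_i\le\frac1{u(\BS x)}\quad\text{for all }\BS x\in\mathcal X.
\]
\end{corollary}

\begin{proof}
Let $\BS F$ have rows $\BS f^\trp(\BS0),\BS f^\trp(\BS e_1),\dots,\BS f^\trp(\BS e_\nu)$, and call the weights $\omega_0,\dots,\omega_\nu$. Then $\BS f(\BS x)=\BS F^\trp(x_0,\dots,x_\nu)^\trp$ and $\BS M(\xi^*)=\BS F^\trp\diag(\omega_i/q_i^2)\BS F$. In case (i), formula \eqref{general} with $k=0$ becomes $\psi(\BS x)=u(\BS x)\sum_{i=0}^\nu q_i^2x_i^2$.

For (ii), the columns of $\BS F^{-1}$ are $\BS h_0=(1,-1,\dots,-1)^\trp$ and $\BS h_i=(0,\BS e_i^\trp)^\trp$. Thus $\omega_i=q_i\|\BS h_i\|/c$ with $c=\sum_{i=0}^\nu q_i\|\BS h_i\|$, and
\[
\tr\BS M^{-1}(\xi^*)=c^2,\qquad
\BS M^{-1}(\xi^*)\BS f(\BS x)=c\sum_{i=0}^\nu q_ix_i\frac{\BS h_i}{\|\BS h_i\|}.
\]
Expanding the squared norm of the last vector in \eqref{general} with $k=1$ gives the stated inequality.
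\end{proof}

\end{document}
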